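# Path Reconstruction: Continuous and measurable path sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kienitz bounds spectral gaps by means of path sets in which one edge, its index and the length of the path determine both end-points. We ask which state spaces carry such path sets and what the requirement costs.

Consider a compact absolute neighbourhood retract in which some point has a neighbourhood homeomorphic to $\mathbb R^d$, $d\ge1$. We show that it carries continuous path sets of this kind with arbitrarily short steps if and only if it is contractible, embeds in $\mathbb R^d$, and admits maps into its interior arbitrarily close to the identity.

For measurable path sets defined up to null sets, and reversible kernels with a density on an atomless Polish space, reducibility is the only obstruction. There, every flow of finite congestion without one-step paths can be replaced by deterministic edge-disjoint paths at the price of a factor $1+\epsilon$. In this setting we also determine the best constants of the method.

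Key words: Path Reconstruction Property; Spectral Gap; Multicommodity Flow; Contractibility

## 1 Introduction and Framework

This article concerns the hypothesis under which Kienitz [K 00] carries the path method of [DS 91] and [S 92] over to general state spaces. Let $S$ be a Polish space with a probability measure $\pi$, and let

$$K(x,dy)=q(x,y)\pi(dy),\qquad K(x,S)\le1, \tag{1}$$

where $q\ge0$ is symmetric and Borel. We put $\nu=\pi\otimes\pi$ and $Q=q\nu$. The spectral gap $\lambda_1$ is the largest constant such that $\lambda_1 Var_\pi[f]\le\frac12\int(f(u)-f(v))^2\,dQ$ for all $f\in L^2(\pi)$.

A *path* is a sequence $\gamma=(\gamma(0),\dots,\gamma(N))$ in $S$ with $N\ge1$. Its edges are the ordered pairs $e_n(\gamma)=(\gamma(n-1),\gamma(n))$, $1\le n\le N$, and $e_0(\gamma)=(\gamma(0),\gamma(N))$ is its pair of end-points. For a measure $P$ on paths, $|P|$ is its mass and $e_nP$ is the image under $e_n$ of its restriction to $\{N\ge n\}$. A *path set* $\Gamma$ is a Borel choice of a path $\gamma_{xy}$ from $x$ to $y$, and $P_\Gamma$ is the law of $\gamma_{xy}$ under $\nu$.

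**Definition 1.1** *A path set is reconstructible if*
$$(x,y,n)\mapsto\big(e_n(\gamma_{xy}),\,n,\,N(x,y)\big),\qquad 1\le n\le N(x,y),$$
*is injective. It is edge-disjoint if already $(x,y,n)\mapsto e_n(\gamma_{xy})$ is injective. It obeys the path reconstruction property (p.r.p.) if $e_nP_\Gamma\ll Q$ for all $n\geq 1$ and if, after a $\nu$-null set of pairs is discarded, it is reconstructible and each path has distinct vertices.*

This is the notion of [K 00], read modulo null sets. Such a reading is needed already for straight lines, whose vertices coincide when $x=y$.

**Definition 1.2** *A flow is a probability measure $P$ on paths with $e_0P=\nu$ and $e_nP\ll Q$ for $n\ge1$. The load of a measure $P$ on paths with respect to a weight $w(\gamma,n)>0$ is the measure*
$$L_wP(F)=\int\sum_{n=1}^N w(\gamma,n)1_F(e_n(\gamma))\,dP(\gamma),\qquad F\subset S\times S.$$

For a function $\ell$ on $S\times S$ we write $\ell(\gamma)=\sum_{n\ge1}\ell(e_n(\gamma))$. If $\ell$ is Borel with values in $(0,\infty)$, we put $w_\ell(\gamma,n)=\ell(\gamma)/\ell(e_n(\gamma))$. The congestion constants are

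$$B(P)=\inf\{c:L_1P\le cQ\},\qquad \kappa(P,\ell)=\inf\{c:L_{w_\ell}P\le cQ\}. \tag{2}$$

For $P=P_\Gamma$ we write $B(\Gamma)$ and $\kappa(\Gamma,\ell)$.

**Remark 1.3** 1) These are the constants $B^\Gamma$ and $\kappa^{\Gamma,\omega}$, $\omega=1/\ell$, of [K 00]. The constants $\kappa^\Gamma(p)$ there correspond to particular choices of $\ell$.

2) For Borel $\rho\ge0$ and finite constants, (2) and the Cauchy-Schwarz inequality give

$$\int\rho(\gamma)\,dP\le B(P)\int\rho\,dQ,\qquad \int\rho(\gamma)^2\,dP\le\kappa(P,\ell)\int\rho^2\,dQ. \tag{3}$$

For a flow, the choice $\rho(u,v)=|f(u)-f(v)|$ yields $\lambda_1\ge1/\kappa(P,\ell)$.

Kienitz obtains the p.r.p. from straight lines in convex sets and geodesics in flat tori. For star-shaped and barbell-shaped sets he introduces a weaker, extended property. Yuen [Y 00] works on $\mathbb R^n$ under a similar hypothesis. The condition looks restrictive: it fails for the walk on a star with three leaves, where the first edge of a path between two leaves does not determine its end.

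We ask which spaces have the property, and whether imposing it makes the bounds worse. Section 2 treats continuous path sets. Theorem 2.3 gives the characterization stated in the abstract, which covers all compact manifolds and polyhedra of positive dimension. Every compact contractible manifold qualifies, whereas some star-shaped planar sets do not. Section 3 shows that on atomless spaces flows without one-step paths can be made deterministic and edge-disjoint. In Section 4 we deduce the best constants in (2) under the p.r.p. on such spaces. Section 5 contains examples, among them the torus, for which [K 00] suggests that the method may miss the right order.

Without reconstruction, the topological question is answered by Farber's theorem [F 03] that continuous motion planning is possible exactly on contractible spaces. Flows and weights for finite chains are due to Sinclair [S 92] and Kahale [Ka 97]. Lovász [L 21] extends the duality between flows and metrics to measurable spaces, with randomized routing and an arbitrarily small overload in total variation.

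The classical removal of randomness on atomless spaces [DWW 51] preserves finitely many integrals. In [GKRS 91] finitely many marginals are preserved while a bounded density is replaced by an indicator. Here each of several overlapping pairs of coordinates has to determine the whole path, and the load has to be controlled at almost every edge. A finite, approximate relative is the rounding of fractional packings in [HR 01]. Lemma 3.2 combines a switch familiar from Latin squares with the Baire category argument used for differential inclusions, see [DLS 09].

## 2 Continuous Path Sets

**Definition 2.1** *A compact metric space $S$ has the continuous p.r.p. if for every $\epsilon>0$ there are $N$ and continuous maps $f_0,\dots,f_N:S\times S\to S$ such that $f_0(x,y)=x$, $f_N(x,y)=y$, $\mathrm{dist}(f_{n-1},f_n)\le\epsilon$, and each $(f_{n-1},f_n)$ is injective on $S\times S$.*

By compactness this depends only on the topology of $S$. Our paths will follow an isotopy while making a small zigzag, whose direction stores the missing information.

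Let $O\subset\mathbb R^d$ be open and connected, and put $V=O\times\mathbb R^d$. Fix an open ball $U\subset V$ centred on $O\times\{0\}$. We call a compact subset of $V$ *compressible* if it is carried into $U$ by a compactly supported smooth isotopy of $V$ starting at the identity. Since $V$ is connected, every point has a compressible neighbourhood.

If $O$ is contractible, then $V$ is diffeomorphic to $\mathbb R^{2d}$. For $d\le2$ this holds because $O$ is diffeomorphic to $\mathbb R^d$. For $d\ge3$ it is a theorem of Stallings [St 62]: a product of two open contractible smooth manifolds of positive dimension is diffeomorphic to Euclidean space if its dimension is at least five. The flow of a radial vector field, cut off far away, then shows that every compact subset of $V$ is compressible.

**Lemma 2.2** *Let $X\subset\mathbb R^{2d}$ be compact. Let $E_i=(a_i,b_i)$, $i=0,1$, be diffeomorphisms of $\mathbb R^d\times\mathbb R^d$ such that the $E_i(X)$ are compressible subsets of $V$. Then there is $c>0$ such that for all large $M$ there are smooth maps $g_0=a_0,g_1,\dots,g_{2M}=a_1$ with the following properties on $X$. They take values in $O$, they satisfy $|g_n-g_{n-1}|\le1/(cM)$, and each $(g_{n-1},g_n)$ is injective with Jacobian at least $cM^{-d}$ in absolute value.*

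**Proof:**
Composing $b_1$ with a linear reflection if necessary, we may assume that $E_0$ and $E_1$ have the same orientation. This preserves compressibility, because $U$ is invariant under the reflection.

The compressions deform $E_0,E_1$ into diffeomorphisms $E_0',E_1'$ of $\mathbb R^{2d}$ mapping $X$ into $U$. Diffeomorphisms of $\mathbb R^{2d}$ with the same orientation are smoothly isotopic [Mi 65, §6], and the track of $X$ under such an isotopy is bounded. We may therefore contract $E_0'$ by homotheties about the centre of $U$, run the contracted isotopy inside $U$, and expand to $E_1'$. Altogether we obtain a smooth family of diffeomorphisms $E_t=(a_t,b_t)$, $0\le t\le1$, with $a_t(X)\subset O$.

On a closed ball containing $X$ there are $\beta,\Lambda>0$ such that
$$|E_t(z)-E_t(z')|\ge\beta|z-z'|,\qquad \mathrm{Lip}(a_s-a_t)\le\Lambda|s-t|.$$
Put $h=4\Lambda/(\beta M)$ and
$$g_{2k}=a_{k/M},\qquad g_{2k-1}=a_{k/M}+h\,b_{k/M}.$$
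The steps are $O(1/M)$, and for large $M$ all values on $X$ lie in $O$.

Let $T(u,v)=(u,(v-u)/h)$, $s=k/M$ and $t=(k-1)/M$. Then
$$T(g_{2k},g_{2k-1})=E_s,\qquad T(g_{2k-2},g_{2k-1})=E_s+\Big(a_t-a_s,\ \frac{a_s-a_t}{h}\Big).$$
The last term has Lipschitz constant at most $\Lambda/M+\beta/4$, which is at most $\beta/2$ for large $M$. So both maps multiply distances by at least $\beta/2$. They are therefore injective, with Jacobians at least $(\beta/2)^{2d}$ in absolute value. Since $\det T=h^{-d}$, the lemma follows. □

We abbreviate absolute neighbourhood retract by ANR. The only property we use is that sufficiently close maps into a compact ANR are homotopic.

**Theorem 2.3** *Let $S$ be a compact metric ANR and $d\ge1$. Let $O$ be the set of points having an open neighbourhood homeomorphic to $\mathbb R^d$, and assume $O\ne\emptyset$. Then $S$ has the continuous p.r.p. if and only if*

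*(i) $S$ is contractible,*

*(ii) $S$ embeds in $\mathbb R^d$, and*

*(iii) the identity of $S$ is a uniform limit of continuous maps $S\to O$.*

*In this case, for any realization $S\subset\mathbb R^d$, the $f_n$ can be taken to be restrictions of smooth maps such that the Jacobians of the $(f_{n-1},f_n)$ do not vanish on $S\times S$ and Lebesgue-almost every path has distinct vertices.*

**Proof:**
Suppose $S$ has the continuous p.r.p. For small $\epsilon$, consecutive maps $f_n$ are homotopic. Restricting $f_0\simeq f_N$ to $S\times\{y\}$ gives (i).

For every $x$ the map $f_1(x,\cdot)$ is injective and takes values within $\epsilon$ of $x$. Taking $x\in O$ and $\epsilon$ small gives (ii).

We may thus assume $S\subset\mathbb R^d$. By invariance of domain, $O$ is the interior of $S$, and each $f_1(x,\cdot)$ maps $O$ into $O$. For fixed $y\in O$ the map $x\mapsto f_1(x,y)$ therefore sends all of $S$ into $O$. It is $\epsilon$-close to the identity, which gives (iii).

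Conversely, let $S\subset\mathbb R^d$ satisfy (i) and (iii). We first show that $O$ is contractible. Given a compact $A\subset O$, choose $\iota:S\to O$ so close to the identity that the segments $[x,\iota(x)]$, $x\in A$, lie in $O$. Following these segments and then the image under $\iota$ of a contraction of $S$ contracts $A$ within $O$. Hence $O$ is weakly contractible, and therefore contractible.

Fix $\epsilon>0$. By (iii) and polynomial approximation there is a smooth $\iota:\mathbb R^d\to\mathbb R^d$ with $\iota(S)\subset O$ and $|\iota(x)-x|<\epsilon/2$ on $S$. Choose $\eta>0$ such that $\iota(x)+\eta y\in O$ and $|\eta y|<\epsilon/2$ for $x,y\in S$. The maps
$$E_0(x,y)=(\iota(x)+\eta y,\ x),\qquad E_1(x,y)=(\iota(y)+\eta x,\ y)$$
are diffeomorphisms of $\mathbb R^{2d}$ sending $X=S\times S$ into $V$. Apply Lemma 2.2 with large $M$ and take the path
$$x,\ g_0(x,y),\ \dots,\ g_{2M}(x,y),\ y.$$
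Its first edge $(x,\iota(x)+\eta y)$ is injective with Jacobian $\eta^d$, and the last edge is treated alike. The lemma covers the others.

Finally, add a small constant vector to each inner vertex map. This changes neither injectivity nor Jacobians, and by compactness the inner vertices stay in $O$. By Fubini's theorem, for almost every choice of these vectors almost every path has distinct vertices. □

We do not claim that the vertices are distinct for every pair $x\ne y$. This plays no role in (2).

For Lipschitz domains the construction has the same scaling as straight lines.

**Theorem 2.4** *Let $S$ be the closure of a bounded connected Lipschitz domain $O\subset\mathbb R^d$, let $\pi$ be uniform, and let $K(x,dy)=(2\epsilon)^{-d}1_{\{|x-y|_\infty\le\epsilon\}}dy$ on $S$. For all small $\epsilon$ there is a path set obeying the p.r.p. with $\kappa(\Gamma,1)\le C(S)\epsilon^{-2}$. It is given by smooth maps on each piece of a finite partition of $S\times S$ which does not depend on $\epsilon$. If $S$ is contractible, one piece suffices.*

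**Proof:**
Patching the directions of interior cones with a partition of unity gives a smooth compactly supported field $\xi$ with $\|D\xi\|\le1/2$ such that $\phi_t=\mathrm{id}+t\xi$ satisfies
$$\mathrm{dist}(\phi_t(x),O^c)\ge c_0t,\qquad x\in S,\ 0\le t\le1,$$
for some $c_0>0$. In particular (iii) holds.

Take $\eta>0$ with $\eta\sup_S|y|<c_0$. Lead $x$ to $\phi_1(x)$ by the double steps
$$\phi_{(k-1)/M}(x),\quad \phi_{k/M}(x)+\eta y/M,\quad \phi_{k/M}(x),\qquad k=1,\dots,M.$$
In each of these edges one vertex determines $x$, and the other then determines $y$. The Jacobians are at least $(\eta/2M)^d$ in absolute value. Join $\phi_1(y)$ to $y$ in the symmetric way.

For the middle part put $E_0=(\phi_1(x),y)$ and $E_1=(\phi_1(y),x)$. Cover $S\times S$ by finitely many compact subsets $X_j$ whose images under both maps are compressible. If $S$ is contractible, then so is $O$, and one set suffices. On $X_j\setminus\bigcup_{i<j}X_i$ apply Lemma 2.2 for $X_j$, with $M+j$ in place of $M$. The length of a path then identifies its piece. Make the vertices distinct almost everywhere as before.

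For a suitable $M$ of order $1/\epsilon$, all steps are shorter than $\epsilon$. There are $O(M)$ possible pairs of index and length, each contributing a Lebesgue density $O(M^d)$ with weight $N=O(M)$. Where it is positive, the Lebesgue density of $Q$ is of order $\epsilon^{-d}$. Hence $\kappa(\Gamma,1)=O(\epsilon^{-2})$. □

The order $\epsilon^2$ of the gap for such walks is known, see [DLM 11]. The point of Theorem 2.4 is that the extended property of [K 00] is not needed to obtain it.

## 3 Measurable Path Sets

In this section and the next, $\pi$ has no atoms. By the isomorphism theorem for measures [Ke 95] we may assume that $S=\{0,1\}^{\mathbb N}$ with fair coin tossing. A *cell* of level $m$ is obtained by prescribing the first $m$ digits. A measure on paths is called *diffuse* if, for each $N$, its restriction to $S^{N+1}$ has a density with respect to $\pi^{\otimes(N+1)}$.

We first make a flow diffuse. Smoothing alone controls the loads only in $L^1$, and removing overloaded edges can unbalance others. We average over many rounds of removal, so that each edge is overloaded in at most one round.

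**Lemma 3.1** *Let $N\ge2$ and let $P$ be a finite measure on $S^{N+1}$ with $e_nP\ll\nu$ for $0\le n\le N$. For every $\epsilon>0$ there is a diffuse $P'$ on $S^{N+1}$ with $e_0P'=e_0P$ and $e_nP'\le(1+\epsilon)e_nP$ for $1\le n\le N$.*

**Proof:**
It suffices to find, for each $\eta>0$, a measure $R\le P$ with $|R|\ge|P|/2$ and a diffuse $R'$ such that

$$e_0R'=e_0R,\qquad e_nR'\le e_nR+2\eta\,e_nP\quad(n\ge1). \tag{4}$$

Indeed, we can then repeat the step on $P-R$, and so on, with values of $2\eta$ summing to $\epsilon$. The sum of the resulting measures $R'$ is the required $P'$.

Given $\gamma$, obtain $\gamma'$ by keeping the end-points and the first $m$ digits of each inner vertex, and resampling all other digits. Let $J$ be the joint measure of $(\gamma,\gamma')$ when $\gamma$ is distributed according to $P$. Its second marginal is diffuse.

Let $p_n$ and $p_n'$ be the $\nu$-densities of $e_n(\gamma)$ and $e_n(\gamma')$. Then $p_n'$ is the conditional expectation of $p_n$ given the retained digits. Hence $\|p_n'-p_n\|_1\to0$ as $m\to\infty$.

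Let $J_0$ be the restriction of $J$ to the pairs for which $p_n'\le2p_n$ holds at $e_n(\gamma')$ for all $n\ge1$. Then $|J-J_0|\le2\sum_n\|p_n'-p_n\|_1$. Given $J_j$, let $a_{j,n}$ and $b_{j,n}$ be the densities of $e_n(\gamma)$ and $e_n(\gamma')$ under $J_j$, and put
$$F_{j,n}=\{b_{j,n}>a_{j,n}+\eta p_n\}.$$
Obtain $J_{j+1}$ by deleting all pairs with $e_n(\gamma')\in F_{j,n}$ for some $n$. Since $b_{j,n}\le2p_n$,
$$|J_j-J_{j+1}|\le\frac2\eta\sum_n\|b_{j,n}-a_{j,n}\|_1\le\frac2\eta\sum_n\big(\|p_n'-p_n\|_1+2|J-J_j|\big).$$
By induction, $|J-J_j|\to0$ as $m\to\infty$ for each fixed $j$.

Fix $k\ge2/\eta$ and choose $m$ such that $|J_k|\ge|P|/2$. Let $R$ and $R'$ be the two marginals of $\frac1k\sum_{j<k}J_j$. For $i>j$ the density $b_{i,n}$ vanishes on $F_{j,n}$, so for fixed $n$ the sets $F_{j,n}$ are disjoint up to null sets. Therefore
$$\frac1k\sum_{j<k}(b_{j,n}-a_{j,n})\le\eta p_n+\frac2kp_n,$$
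which is (4). □

A *colouring* is a Borel map $\chi:S\times S\to\mathbb Z$. The *type* of a path is the sequence $t=(t_1,\dots,t_N)$ of the colours of its edges. We call a weight *simple* if, for some colouring, it has the form $w(\gamma,n)=w_{t,n}$.

A measure on paths is *pure* if it is carried by a Borel set of paths with distinct vertices, no two of which share an edge or have the same pair of end-points. Borel injections have Borel inverses, so a pure flow equals $P_\Gamma$ for a path set which is edge-disjoint off a null set and obeys the p.r.p.

**Lemma 3.2** *Let $P$ be a finite diffuse measure on paths of length at least two, and let $w$ be a simple weight with $L_wP$ finite. Then there is a pure $P'$ on paths of length at least two with $e_0P'=e_0P$ and $L_wP'=L_wP$.*

**Proof:**
Let $P_t$ be the restriction of $P$ to the paths of type $t$, and let $N_t$ be their length. Consider the set $\mathcal K$ of families $R=(R_t)$, where $R_t$ is a measure on $S^{N_t+1}$ and
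$$|R_t|=|P_t|,\qquad \sum_te_0R_t=e_0P,\qquad \sum_{t,\,n\ge1}w_{t,n}e_nR_t=L_wP,$$
$$w_{t,n}e_nR_t\le1_{\{\chi=t_n\}}L_wP\qquad(n\ge1).$$
Given the other conditions, the last one says that $R_t$ is carried by paths of type $t$. The series converge uniformly because the masses are fixed. Hence $\mathcal K$ is compact and metrizable in the product of the weak topologies. Let $\mathcal D$ be the closure of its diffuse members. It contains $(P_t)$.

A *slot* is a triple $\sigma=(t,n,Z)$, where $0\le n\le N_t$ and $Z\subset S^{N_t+1}$ is a product of cells. Put $w_{t,0}=1$, and let $a_\sigma(R)$ be the $\nu$-density of $w_{t,n}e_n(1_ZR_t)$. Two slots $\sigma$ and $\sigma'=(t',n',Z')$ *compete* if

- $n$ and $n'$ are both zero or both positive, and
- $(t,n)\ne(t',n')$ or $Z\cap Z'=\emptyset$.

The map $a_\sigma:\mathcal D\to L^1(\nu)$ is the pointwise limit of its averages over products of cells, and these averages are continuous in $R$. By Baire's theorem [Ke 95], the points at which all the countably many $a_\sigma$ are continuous form a residual set. For $i\ne j$, the function $R_t(\gamma(i)=\gamma(j))$ is upper semicontinuous and vanishes on a dense set, so it vanishes on a residual set. Choose $R^*$ in the intersection of all these sets. We claim that

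$$\min(a_\sigma(R^*),a_{\sigma'}(R^*))=0\quad\nu\text{-a.e. for competing }\sigma,\sigma'. \tag{5}$$

To see this, let $R\in\mathcal K$ be diffuse with densities $p_t$, and let $m$ exceed the levels occurring in $Z$ and $Z'$. Flipping the $m$-th digit of either vertex of $e_n$ generates a group of four measure-preserving maps. Let $\underline p$ be the minimum of $1_Zp_t$ over this group. Flips tend strongly to the identity on $L^1$, so $\underline p\to1_Zp_t$ in $L^1$ as $m\to\infty$. Let $\underline a$ be $w_{t,n}$ times the $e_n$-marginal of $\underline p$. Define $\underline p'$ and $\underline a'$ in the same way for $\sigma'$. Put
$$g(u,v)=\tfrac12(-1)^{u_m+v_m}\min(\underline a,\underline a')(u,v),$$
$$\Delta=\Big(\frac g{\underline a}\circ e_n\Big)\underline p,\qquad \Delta'=\Big(\frac g{\underline a'}\circ e_{n'}\Big)\underline p',$$
with $0/0=0$. Obtain $R^m$ from $R$ by adding $\Delta$ to $p_t$ and subtracting $\Delta'$ from $p_{t'}$. As $|\Delta|\le p_t/2$ and $|\Delta'|\le p_{t'}/2$, the new densities are nonnegative and live on the right types, also when $t=t'$.

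The function $\Delta$ changes sign when either vertex of $e_n$ is flipped. Since $N_t\ge2$, each $e_j$ with $j\ne n$ omits one of these two vertices. So the $e_j$-marginal of $\Delta$ vanishes, even after restriction to a product of cells of level below $m$. The weighted $e_n$-marginal of $\Delta$ is $g$. The corresponding statements hold for $\Delta'$, and the two contributions $g$ cancel. Thus $R^m$ is a diffuse member of $\mathcal K$.

Both perturbations integrate to zero on products of cells of level below $m$, so $R^m\to R$. Because the slots compete, $\Delta'$ does not affect $a_\sigma$. Hence
$$\|a_\sigma(R^m)-a_\sigma(R)\|_1=\|g\|_1\longrightarrow\tfrac12\int\min(a_\sigma(R),a_{\sigma'}(R))\,d\nu.$$
Now let $R\to R^*$ through diffuse families, with $m\to\infty$ sufficiently fast. By continuity at $R^*$, the left side tends to zero and the right side tends to its value at $R^*$. This proves (5).

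Put $P'=\sum_tR_t^*$. For each slot $\sigma$, delete the paths of type $t$ in $Z$ for which $a_\sigma(R^*)$ vanishes at $e_n(\gamma)$, or for which $e_n(\gamma)$ lies in one of the exceptional sets of (5). This removes a $P'$-null set. If two remaining paths shared an edge or their pair of end-points, they would lie in competing slots whose densities are both positive at that pair. This has been excluded, so $P'$ is pure. □

**Theorem 3.3** *Let $\pi$ be atomless. Let $P$ be a finite measure on paths of length at least two with $e_nP\ll\nu$ for all $n\ge0$. Let $w$ be simple or of the form $w_\ell$, and assume that $L_wP$ is finite. Then for every $\epsilon>0$ there is a pure $P'$ on paths of length at least two such that*

$$e_0P'=e_0P,\qquad L_wP'\le(1+\epsilon)L_wP. \tag{6}$$

**Proof:**
For simple $w$, apply Lemma 3.1 to each $P_t$. The domination of the edge laws keeps the new measure on paths of type $t$. Then apply Lemma 3.2 to the sum.

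For $w_\ell$, round $\ell$ down to an integer power of $1+\epsilon$. The resulting weight is simple and differs from $w_\ell$ by a factor at most $1+\epsilon$. We obtain (6) with $(1+\epsilon)^3$, which suffices since $\epsilon$ is arbitrary. □

We call $K$ *irreducible* if $Q(A\times A^c)>0$ whenever $0<\pi(A)<1$.

**Corollary 3.4** *Let $\pi$ be atomless and let $K$ be as in (1). A path set obeying the p.r.p. exists if and only if $K$ is irreducible. It can then be chosen edge-disjoint off a null set.*

**Proof:**
Paths from $A$ to $A^c$ use an edge in $A\times A^c$, so irreducibility is necessary.

Conversely, let $q_N$ be the density of $K^N$ and put $G=\sum_{N\ge2}2^{-N}q_N$. The set $A_x=\{y:G(x,y)>0\}$ satisfies $Q(A_x\times A_x^c)=0$. Irreducibility forces $K(x,S)>0$ almost everywhere, and hence $\pi(A_x)>0$ almost everywhere. So $0<G<\infty$ holds $\nu$-almost everywhere. The densities
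$$2^{-N}G(e_0(\gamma))^{-1}\prod_{n=1}^Nq(e_n(\gamma)),\qquad N\ge2,$$
define a flow. Apply Theorem 3.3 with $w=1/N$. □

## 4 Poincaré and Isoperimetric Inequalities

We now combine Theorem 3.3 with the duality between flows and metrics. One-step paths need separate treatment, because a path set cannot use them fractionally.

Let $\mathcal R$ consist of the symmetric functions $\rho:S\times S\to[0,\infty)$ which satisfy the triangle inequality and are constant on the rectangles of some finite Borel partition of $S$. They need not vanish on the diagonal. Put
$$\hat\rho(x,y)=\min_z\big(\rho(x,z)+\rho(z,y)\big).$$
For $r=1,2$ let $C_r\in(0,\infty]$ be the infimum of all $c>0$ such that

$$\int_{\{cq\ge1\}}\rho^r\,d\nu+\int_{\{cq<1\}}\hat\rho^{\,r}\,d\nu\le c\int\rho^r\,dQ\qquad\text{for all }\rho\in\mathcal R. \tag{7}$$

**Theorem 4.1** *Let $\pi$ be atomless and let $K$ be as in (1). Then, with $\Gamma$ ranging over the path sets obeying the p.r.p.,*
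$$\inf_\Gamma B(\Gamma)=C_1,\qquad \inf_{\Gamma,\ell}\kappa(\Gamma,\ell)=C_2.$$

**Proof:**
Suppose $c=B(\Gamma)$ or $c=\kappa(\Gamma,\ell)$ is finite. A one-step path has weight one, so $cq\ge1$ almost everywhere on $\{N=1\}$. Thus $\rho(\gamma_{xy})\ge\hat\rho(x,y)$ almost everywhere on $\{cq<1\}$, while $\rho(\gamma_{xy})\ge\rho(x,y)$ always holds. Now (3) gives (7).

Conversely, let $c$ satisfy (7), and put
$$D=1_{\{cq<1\}}\nu,\qquad H=(cq-1_{\{cq\ge1\}})\nu.$$
Let $\ell\ge0$ be a symmetric function of pairs of cells of level $m$. Let $\rho$ be the least $\ell$-length of a walk of at least one step between two cells, loops being allowed. Then $\rho\in\mathcal R$ and $\rho\le\ell$. Moreover, $\hat\rho$ is the least $\ell$-length of a walk with between $2$ and $2^{m+1}$ steps. By (7),
$$\int\hat\rho^{\,r}\,dD\le\int\ell^r\,dH.$$

Consider the polytope of measures $P$ on these walks whose end-point masses agree with $D$. The function $\int\ell(\gamma)^r\,dP-\int\ell^r\,dH$ is affine in $P$ and concave in the vector $\ell^r$, which we restrict to $0\le\ell\le1$. By the minimax theorem and homogeneity, some $P=P_m$ satisfies

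$$\int\ell(\gamma)^r\,dP\le\int\ell^r\,dH \tag{8}$$

for all symmetric $\ell\ge0$ of level $m$. We average $P_m$ with its reversal and represent each cell by one of its points.

The choice $\ell=1$ shows that the $P_m$ are tight. A weak limit point $P$ is invariant under reversal, lives on paths of length at least two, and has $e_0P=D$. It satisfies (8) at every level. Indicator functions and symmetry give $L_1P\le H$. Martingale approximation and Fatou's lemma then extend (8) to all symmetric Borel $\ell\ge0$.

Add to $P$ the one-step paths with law $1_{\{cq\ge1\}}\nu$. The resulting flow $\bar P$ satisfies $B(\bar P)\le c$ and $\int\ell(\gamma)^r\,d\bar P\le c\int\ell^r\,dQ$ for symmetric $\ell\geq0$.

For $r=2$, the form $\int f(\gamma)g(\gamma)\,d\bar P$ therefore defines a positivity-preserving operator $A$ of norm at most $c$ on the symmetric functions in $L^2(Q)$. For $c'>c$, the function $\ell=\sum_{k\ge0}(A/c')^k1$ satisfies $1\le\ell<\infty$ and $A\ell\le c'\ell$, $Q$-almost everywhere. Since $A\ell/\ell$ is the $Q$-density of $L_{w_\ell}\bar P$, we obtain $\kappa(\bar P,\ell)\le c'$.

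Finally, apply Theorem 3.3 to $P$, with $w=1$ or $w=w_\ell$, and keep the one-step paths. These are recognized by their length and coincide with their only edge. So the resulting path set obeys the p.r.p., and its constant is at most $(1+\epsilon)c$ or $(1+\epsilon)c'$ respectively. □

Let $\Pi_r$ be the least constant such that $\int\rho^r\,d\nu\le\Pi_r\int\rho^r\,dQ$ for all bounded Borel pseudometrics $\rho$ on $S$.

**Corollary 4.2** *Under the assumptions of Theorem 4.1 we have $\Pi_r\le C_r\le2^r\Pi_r$. If $q$ takes only one non-zero value, then $C_r=\Pi_r$.*

**Proof:**
The lower bound follows from (3) and Theorem 4.1. Values on the diagonal do not affect the integrals, so the inequality defining $\Pi_r$ applies to every $\rho\in\mathcal R$. Averaging over $z$ gives $\|\hat\rho\|_{L^r(\nu)}\le2\|\rho\|_{L^r(\nu)}$, which proves the upper bound.

Let $q\in\{0,q_0\}$ and $c=\Pi_r<\infty$. The discrete metric shows $cq_0\ge1$. Given $\rho\in\mathcal R$, let $\rho'$ equal $\rho$ on $\{q>0\}$ and $\hat\rho$ elsewhere. Since $\rho\le\rho'\le\hat\rho$, it satisfies the triangle inequality. The definition of $\Pi_r$, applied to $\rho'$, is exactly (7). □

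## 5 Examples

### 5.1 Manifolds and Star-shaped Sets

A compact topological manifold $S$ of dimension $d\ge1$, possibly with boundary, has the continuous p.r.p. exactly when it is contractible. Indeed, if $S$ is contractible, a collar of its boundary gives (iii). Its double is a homotopy sphere, hence a sphere by the topological Poincaré theorem, and this gives (ii). In particular, Mazur's manifolds [Ma 61] have the property, although they are not homeomorphic to convex sets.

On the other hand, two closed triangles in the plane meeting in a single vertex form a star-shaped set which satisfies (i) and (ii). It violates (iii), because a connected subset of its interior lies in one triangle. A tripod is contractible and violates (ii). Both spaces admit continuous path sets with arbitrarily short steps, but neither has the continuous p.r.p.

### 5.2 The Torus

Let $S=\prod_{i=1}^d\mathbb R/2l_i\mathbb Z$ with $l_1\ge\dots\ge l_d\ge\epsilon$, and let the steps of the chain be uniform on $[-\epsilon,\epsilon]^d$. Assume $l_1=N\epsilon$ for an integer $N\ge2$. Then
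$$C_1=N,\qquad C_2=N^2,$$
whatever the dimension and the other side lengths.

For the lower bounds, let $\rho$ be the distance between first coordinates. It is uniform on $[0,N\epsilon]$ under $\nu$ and on $[0,\epsilon]$ under $Q$. Hence $\Pi_r\ge N^r$.

For the upper bounds, choose unit vectors $u_{i,1},\dots,u_{i,N}\in\mathbb R^3$ whose sum has length $l_i/\epsilon$. Let $\Theta_1,\dots,\Theta_d$ be independent and uniform on the unit sphere of $\mathbb R^3$. Start at an independent uniform point, and let the $n$-th step have coordinates $\epsilon\langle\Theta_i,u_{i,n}\rangle$. By Archimedes' theorem each edge has law $Q$, and the total displacement is uniform on $\prod_i[-l_i,l_i]$. This is a flow with $B(P)=N$ and $\kappa(P,1)=N^2$, so Theorem 3.3 gives the claim.

The first Fourier mode gives $\lambda_1\le1.65/N^2$. Thus reconstructible paths recover the gap within a factor $1.65$. For $d=2$, the bound obtained from geodesics in [K 00] is about $l_2/(4l_1N^2)$. The loss for thin tori is therefore avoidable.

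### 5.3 The Restrictions in Theorem 3.3

*The factor $1+\epsilon$ cannot be dropped.* Let $S$ consist of three copies $S_0,S_1,S_2$ of $[0,1]$. Take independent uniform $X\in S_0$ and $Y\in S_2$. Put $Y'=2Y\bmod1$ and $Z=(X+Y')/2\in S_1$, and let $P$ be the law of the path $(X,Z,Y)$.

Suppose $e_0P'=e_0P$ and $L_1P'\le L_1P$. Then $P'$ lives on $S_0\times S_1\times S_2$ and, by comparison of masses, has the same three pair marginals as $P$. The function $(2z-x-y')^2$ is a sum of functions of two variables, so its $P'$-integral vanishes. Hence $P'=P$. But under $P$ the first edge does not determine $Y$.

*One-step paths have to be excluded.* Split an atomless space into two halves, with $q=1/4$ within a half and $q=1$ between the halves. Route pairs in different halves directly. Route the other pairs directly with probability $1/2$, and otherwise through a uniform point of the opposite half. This flow has $B(P)=2$.

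A path set with $B(\Gamma)<4$ has almost no one-step paths within a half, so its mean length is at least $3/2$. As $|Q|=5/8$, inequality (3) with $\rho=1$ shows that every path set has $B(\Gamma)\ge12/5$.
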